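# Two thresholds for unconditional subspaces of finite dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that 1/3 is the critical exponent for the dimension of a subspace with bounded unconditional basis constant in an $n$-dimensional real normed space. For fixed small $\delta>0$ and large $n$, every such space has a subspace of dimension at least $n^{1/3-\delta}$ whose unconditional constant is bounded in terms of $\delta$ alone. In some spaces, every subspace of dimension at least $n^{1/3+\delta}$ has unconditional constant at least $(\log n)^{\delta/7}$. If a constant of order $\delta^{-1}\log n$ is allowed, dimension $n^{1/2-\delta}$ can always be reached, which matches the exponent in an example of Figiel and Johnson.

## 1 Introduction

All spaces in this paper are real. Linearly independent vectors $x_1,\dots,x_k$ are *$D$-unconditional* if
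$$\Big\|\sum_j\sigma_ja_jx_j\Big\|\le D\Big\|\sum_ja_jx_j\Big\|$$
for all scalars $a_j$ and all signs $\sigma_j$. Let $u(n,D)$ be the largest $k$ such that every $n$-dimensional normed space contains a $D$-unconditional sequence of length $k$.

Dvoretzky's theorem bounds $u(n,D)$ from below by a multiple of $\log n$. A better bound comes from allowing cubes as well as Euclidean balls.

**Theorem 1 (Alon and Milman [AM])** *For each $\varepsilon>0$ and all large $n$, every $n$-dimensional normed space contains a $(1+\varepsilon)$-isomorphic copy of $\ell_2^k$ or of $\ell_\infty^k$, where $k\ge\exp(c(\varepsilon)\sqrt{\log n})$.*

Schechtman [Sc] used a dichotomy of this kind to improve the dependence on $\varepsilon$ in Dvoretzky's theorem. The conjectured polynomial dependence has since been proved by Klartag and Moshe [KM]. Here we follow the dichotomy in another direction.

The argument in [Sc] looks at the Gaussian average of the norm in John's position. If this average is a power of $n$, there is a Euclidean subspace of power-type dimension. If it is of order $\sqrt{\log n}$, Lemma 1 of [Sc] and its corollaries give an isomorphic cube of power-type dimension. Between these extremes both models can fail, as $\ell_p^n$ with $p\sim\sqrt{\log n}$ shows. What they have in common is an unconditional basis, and we ask how much of that structure is present in every space.

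Unconditional sequences of power-type length were found under additional hypotheses by Amir and Milman [AmM] and by Gowers [Go]. Klartag and Novikov [KN] treated the regime of very small $\varepsilon$. For a general space and a fixed $D$, Theorem 1 is the best published lower bound that we know. In the other direction, Figiel and Johnson [FJ] constructed spaces in which all subspaces of dimension $n^{1/2+\delta}$ have unconditional constants of power-type size. We close the gap between the exponents, and the answer is not $1/2$. Section 2 proves

**Theorem 2 (First Main Theorem)** *Let $0<\delta<1/3$ and $n\ge n_0(\delta)$. Every $n$-dimensional normed space contains a $D$-unconditional sequence of length at least $n^{1/3-\delta}$, where $D\le\exp(C/\delta^2)$ and $C$ is a universal constant.*

Section 3 shows that the exponent cannot be increased.

**Theorem 3 (Second Main Theorem)** *Let $0<\delta\le1/2$ and $n\ge n_0(\delta)$. There is an $n$-dimensional normed space in which every $D$-unconditional sequence of length at least $n^{1/3+\delta}$ has $D\ge(\log n)^{\delta/7}$.*

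Together, the two theorems give
$$\lim_{D\to\infty}\liminf_{n\to\infty}\frac{\log u(n,D)}{\log n}=\lim_{D\to\infty}\limsup_{n\to\infty}\frac{\log u(n,D)}{\log n}=\frac13 .$$
The obstruction in Theorem 3 is only logarithmic. In Section 4 we show that this has to be so, up to the Figiel–Johnson threshold.

**Theorem 4** *Let $0<\delta<1/2$ and $n\ge n_0(\delta)$. Every $n$-dimensional normed space contains a $C\delta^{-1}\log n$-unconditional sequence of length at least $n^{1/2-\delta}$, where $C$ is a universal constant.*

Thus the constant needed for length $n^\beta$ is bounded when $\beta<1/3$. It lies between two positive powers of $\log n$ when $1/3<\beta<1/2$, and it is at least a power of $n$ when $\beta>1/2$. We make no claim at the two endpoints, or about constants close to 1.

Several ideas are borrowed. Random blocks and random choices of coordinates come from [AM], [Ta2] and [Sc]. Conditioning a random vector on a small random part of itself is the pinning device of [RT] and [EM]. Differences of suitably paired vectors are used for another purpose in [AT]. The space of Theorem 3 combines a Kashin subspace, in the spirit of [FJ], with a finite, randomly coded version of the special sequences of Maurey and Rosenthal [MR]. The proof of Theorem 4 is a quantitative relative of the partial unconditionality arguments for weakly null sequences discussed in [DOSZ].

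We write $|x|$ for the Euclidean norm and $\#B$ for cardinality. A *sign vector* has entries in $\{0,1,-1\}$, and $r_i,r_{ij}$ are independent uniform random signs. In each section $\delta$ is fixed, $n$ is large in terms of $\delta$, and $o(1)$ refers to $n\to\infty$. Besides the inequalities of Chernoff, Hoeffding and Khinchine, we use three known facts.

* **(Dvoretzky–Rogers; see [MS].)** Every $n$-dimensional normed space $X$ contains linearly independent vectors $e_1,\dots,e_{\lfloor n/2\rfloor}$ with
$$\|e_i\|\ge1,\qquad\Big\|\sum x_ie_i\Big\|\le2|x|.\tag{1}$$
* **(Talagrand [Ta1].)** If $F$ is a convex $L$-Lipschitz function of independent random signs, then $\mathbb P(|F-\mathbb EF|>u)\le C\exp(-cu^2/L^2)$.
* **(Kashin [Ka].)** There is an $n$-dimensional subspace $E\subset\mathbb R^{2n}$ with $\|x\|_1\ge c\sqrt n\,|x|$ for all $x\in E$.

## 2 Bounded constants below the cube root

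Fix vectors as in (1) and identify $x$ with $\sum x_ie_i$. For $f$ in the dual unit ball $B_{X^*}$ write $f_i=f(e_i)$. Put
$$\eta=\delta/7,\quad b=n^\eta,\quad k=\lfloor n^{1/3}b^{-6}\rfloor,\quad k_1=\lfloor kb^5\rfloor,\quad\theta=b^{-2}.$$
Let $K$ be the least integer with $K^\eta\ge20$, and let $C_0=K^{1/\eta}$. Define $\alpha$ by $b^\alpha=K$, so that $n^\alpha=C_0$ and $\alpha\le1/2$. We use the weight
$$\omega(s)=s^\alpha\quad(1\le s\le k_1),\qquad\omega(s)=k_1^\alpha(s/k_1)^{1/2}\quad(s\ge k_1).$$
It satisfies $\omega(k_1)\le C_0$ and
$$t^\alpha\omega(s)\le\omega(ts)\le\sqrt t\,\omega(s)\qquad(s,t\ge1).\tag{2}$$

For a nonempty set $V$ of indices, let $h_V(s)$ be the largest norm of a sign vector supported on at most $s$ points of $V$. Equivalently, it is the supremum over $f\in B_{X^*}$ of the sum of the $\lfloor s\rfloor$ largest $|f_i|$, $i\in V$. Set
$$\Phi(V)=\max_{s\ge1}h_V(s)/\omega(s).$$
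The maximum is attained at an integer $s\le\#V$. By (1), $1\le\Phi(V)\le2\sqrt{k_1}$.

**Lemma 1** *There is a set $V$ with $\#V\ge n/(10k_1b)$ such that*
$$\Phi(R)\ge20K^{-1/2}\Phi(V)\quad\text{whenever }R\subset V,\ \#R\ge\#V/K.\tag{3}$$

**Proof:** Start with all the indices. As long as (3) fails, replace $V$ by an offending $R$. Each replacement multiplies $\Phi$ by at most $K^{\eta-1/2}$. After $p$ replacements we therefore have $K^{p(1/2-\eta)}\le2\sqrt{k_1}$. Since $4k_1\le n^{1/3}$, this gives
$$K^p\le(4k_1)^{1+3\eta}\le4k_1b.$$
So the process stops, at a set of the stated size. ∎

Fix this $V$ and write $\Phi=\Phi(V)$. For $f\in B_{X^*}$ split $(f_i)_{i\in V}=f^\sharp+f^\flat$, where $f^\sharp$ keeps the $k_1$ coordinates largest in absolute value. For $j>k_1$, the $j$-th largest coordinate is at most $h_V(j)/j\le C_0\Phi/\sqrt{jk_1}$. Hence
$$\|f^\sharp\|_1\le C_0\Phi,\qquad|f^\flat|\le C_0\Phi\sqrt{\frac{\log n}{k_1}}.\tag{4}$$

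We want random vectors of large norm on which $f^\flat$ acts like a sum of independent variables. Randomizing the signs of a vector can destroy its norm, so we use a different operation.

Let $z$ be a random sign vector. Obtain $Y$ from $z$ by keeping each coordinate independently with probability $\theta$ and replacing it by zero otherwise. Given $Y$, let $z'$ be a conditionally independent copy of $z$. Then $(z',Y)$ has the same distribution as $(z,Y)$, and
$$z-z'=(z-Y/\theta)-(z'-Y/\theta).\tag{5}$$
Given $z$, the coordinates of $z-Y/\theta$ are independent and centered. Symmetrization and the contraction principle thus give
$$\mathbb E\|z-z'\|\le\frac2\theta\,\mathbb E\Big\|\sum_ir_iz_ie_i\Big\|.\tag{6}$$

**Lemma 2** *Let $V'\subset V$ with $\#V'\ge\#V/2$. There are a power of two $s\le n$ and a random sign vector $z$, supported on at most $s$ points of $V'$, with the following properties, where $H=\Phi\omega(s)$.*

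*(i) Every value of $z$ satisfies $14H/\sqrt K\le\|z\|\le H$.*

*(ii) If $s\ge b^3$, then $\mathbb E\|z-z'\|\ge2H/\sqrt K$.*

**Proof:** Let $R$ contain each point of $V'$ independently with probability $\rho=4/K$. With probability at least $1/2$ we have $\#R\ge\#V/K$. For such an $R$, apply (3) and round the maximizing size up to a power of two $s(R)$. By (2), we obtain a sign vector $z(R)$, supported on at most $s(R)$ points of $R$, with
$$\|z(R)\|\ge\frac{20}{\sqrt{2K}}\,\Phi\,\omega(s(R)).$$
There are at most $2\log n$ possible values of $s(R)$. One value $s$ therefore occurs on an event of probability at least $1/(4\log n)$. Condition $R$ on this event and put $z=z(R)$. This gives (i).

Suppose $s\ge b^3$, and let $w=\mathbb E(z\mid Y)$. For each value $y$ of $Y$, choose $f^y\in B_{X^*}$ norming the corresponding value of $w$. By Jensen's inequality,
$$\mathbb E\|z-z'\|\ge\mathbb E\|z\|-\mathbb E\|w\|=\mathbb E\|z\|-\mathbb Ef^Y(z).$$
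It remains to show that $\mathbb Ef^Y(z)\le12H/\sqrt K$.

Put $m=\lfloor s/b\rfloor$. By (2), $h_V(m)\le H/K$ and $h_V(Ks)\le\sqrt KH$. Arrange the numbers $|f^y_i|$, $i\in V$, in decreasing order. The first $m$ contribute at most $H/K$ to $f^y(z)$. Each one after the first $Ks$ is at most $H/(\sqrt Ks)$, so together these contribute at most $H/\sqrt K$.

Let $g^y$ be the vector of the remaining absolute values. Its entries are at most $H/(Km)$, and their sum is at most $\sqrt KH$. Use $e^u-1\le2u$ on $[0,1]$. For the unconditioned $R$ and a fixed $y$,
$$\mathbb E\exp\Big(\frac{Km}H\sum_{i\in R}g^y_i\Big)\le\exp\Big(\frac{Km}H\cdot2\rho\sqrt KH\Big).$$
Consequently,
$$\sum_{i\in R}g_i^y\le\frac{8H}{\sqrt K}+\frac HK\tag{7}$$
except with probability $e^{-m}$.

There are at most $(n+1)^{2\theta s}$ vectors $y$ with at most $2\theta s$ nonzero entries. For the conditioned $R$, inequality (7) holds for all of them except with probability
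$$4\log n\,(n+1)^{2\theta s}e^{-m}=o(1).$$
Since $\theta s\ge b$, the vector $Y$ is one of them with probability $1-o(1)$. Thus $f^Y(z)\le11H/\sqrt K$ with probability $1-o(1)$. As $f^Y(z)\le H$ always, the required bound follows. ∎

**Lemma 3** *Let $\lambda>0$, $L\ge1$, and let $y_1,\dots,y_N$ have norms at least $\lambda$. Suppose that for every $I\subset\{1,\dots,N\}$ and every $x=\sum_{j\in I}a_jy_j$ with $|a_j|\le1$ there is $f\in B_{X^*}$ with*
$$f(x)\ge\|x\|-\lambda/4,\qquad\sum_{j\notin I}|f(y_j)|\le L\lambda.$$
*Then some subsequence of length at least $N/(16L)$ is $7L$-unconditional.*

**Proof:** Let $\varphi_j$ be the functional supplied for $I=\{j\}$ and $x=y_j$. Select each index independently with probability $1/(8L)$. Discard a selected $j$ if the sum of $|\varphi_j(y_l)|$ over the other selected $l$ exceeds $\lambda/4$. By Markov's inequality, each index survives with probability at least $1/(16L)$. So some set $J$ of survivors has $\#J\ge N/(16L)$.

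Let $x=\sum_{j\in J}a_jy_j$ with $\max|a_j|=1$. Testing with $\varphi_j$ at a largest coefficient gives $\|x\|\ge\lambda/2$. For $I\subset J$, the hypothesis now yields
$$\Big\|\sum_{j\in I}a_jy_j\Big\|\le\|x\|+(L+\tfrac14)\lambda\le(2L+\tfrac32)\|x\|.$$
A change of signs turns $x$ into a difference of two such sums. ∎

**Proof of Theorem 2:** We construct random sign vectors $z_1,z_2,\dots$ and sizes $s_1,s_2,\dots$ successively. At step $l$, apply Lemma 2 to
$$V'=\Big\{i\in V:\ \sum_{p<l}\mathbb P(z_p(i)\ne0)<1\Big\}.$$
This is permitted as long as $\sum_{p<l}s_p\le\#V/2$. We modify the outcome in two cases.

* If $s_l<b^3$, replace $z_l$ by one of its values.
* If $s_l>k_1b^5$, then Lemma 2(ii) and (6) provide a set $B\subset V'$ with $\#B\le s_l$ and
$$\mathbb E\Big\|\sum_{i\in B}r_ie_i\Big\|\ge\theta\,\Phi\,\omega(s_l)/\sqrt K.\tag{8}$$
Replace $z_l$ by the indicator of $B$.

Stop when $\sum s_l$ exceeds $\#V/2$. By construction $\sum_l\mathbb P(z_l(i)\ne0)\le2$ for every $i$, and the deterministic vectors have disjoint supports. Some size $s$ occurs $Q$ times, where
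$$Qs\ge\frac{\#V}{4\log n}\ge\frac n{k_1b^2}\ge kk_1b^6.\tag{9}$$
Keep only these $Q$ vectors, and put $\lambda=\Phi/\sqrt K$.

*Case 1: $s<b^3$.* By (9) we may choose $k$ of the vectors, say $y_1,\dots,y_k$. Their norms are at least $\lambda$. Their supports are disjoint and have total size at most $k_1$. Hence $\sum_j|f(y_j)|\le C_0\Phi$ for every $f\in B_{X^*}$, and Lemma 3 applies with $L=C_0\sqrt K$.

*Case 2: $b^3\le s\le k_1b^5$.* Here $Q\ge kb$. Choose one of the $Q$ random vectors uniformly, and sample the triple $(z,Y,z')$ associated with it. Repeat this independently $k$ times, obtaining triples $(z^j,Y^j,z'^j)$. Put $y_j=z^j-z'^j$.

By Lemma 2, $\|y_j\|\le2H$ and $\mathbb E\|y_j\|\ge2H/\sqrt K$, where $H\ge\Phi$. Thus $\mathbb P(\|y_j\|\ge\lambda)\ge1/(2\sqrt K)$. With probability $1-o(1)$, at least $k/(4\sqrt K)$ of the $y_j$ have norm at least $\lambda$.

Let $\kappa=\lceil2/\eta\rceil$. Let $\mathcal O$ be the event that every index lies in at most $\kappa$ supports of the $z^j$ and in at most $\kappa$ supports of the $z'^j$. Since $\mathbb P(z^j(i)\ne0)\le2/Q$,
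$$\mathbb P(\mathcal O^c)\le2n(2/b)^\kappa=o(1).$$

Let $\Gamma=n^{-2}\mathbb Z\cap[-1,1]$. Fix a set $I\subset\{1,\dots,k\}$, a vector $a\in\Gamma^I$, and signs $(\sigma_j)_{j\notin I}$. Choose a norming functional $f\in B_{X^*}$ of $\sum_{j\in I}a_jy_j$ that depends only on this vector. It is independent of the triples with $j\notin I$. By (5),
$$\sum_{j\notin I}\sigma_jf(y_j)=\Big\langle f^\sharp,\sum_{j\notin I}\sigma_jy_j\Big\rangle+S-S',$$
where
$$S=\sum_{j\notin I}\sigma_j\langle f^\flat,z^j-Y^j/\theta\rangle$$
and $S'$ is the same sum with $z'^j$ in place of $z^j$. On $\mathcal O$ the first term is at most $2\kappa C_0\Phi$, by (4).

To estimate $S$, condition on the triples indexed by $I$ and on the vectors $z^j$, $j\notin I$. Suppose that every index lies in at most $\kappa$ supports of the latter vectors. Then $S$ is a sum of independent centered variables, and the squared lengths of their ranges add up to at most $\kappa|f^\flat|^2/\theta^2$. Hoeffding's inequality and (4) give
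$$\mathbb P(\mathcal O,\ |S|>\Phi)\le2\exp\Big(-\frac{2k_1}{\kappa C_0^2b^4\log n}\Big)\le e^{-k\sqrt b}.$$
The same bound holds for $S'$, because $(z'^j,Y^j)$ is distributed as $(z^j,Y^j)$.

There are at most $(2n^2+3)^k$ choices of $(I,a,\sigma)$. So with probability $1-o(1)$, all the chosen functionals satisfy
$$\sum_{j\notin I}|f(y_j)|\le(2\kappa C_0+2)\Phi.$$
Since $\|y_j\|\le4\sqrt n$, rounding coefficients to $\Gamma$ moves a vector by at most $4kn^{-3/2}\le\lambda/8$. Therefore Lemma 3 applies to those $y_j$ whose norm is at least $\lambda$, with $L=(2\kappa C_0+2)\sqrt K$.

In Cases 1 and 2 we have found a $7L$-unconditional sequence of length at least $k/(64L\sqrt K)\ge n^{1/3-7\eta}$. Moreover, $7L\le\exp(C/\delta^2)$.

*Case 3: $s>k_1b^5$.* We have disjoint sets $B_1,\dots,B_Q$ satisfying (8). Put $M=\lceil k/Q\rceil$. By (9), $M\le2s/(k_1b^5)$, so (8) gives
$$\mathbb E\Big\|\sum_{i\in B_q}r_ie_i\Big\|\ge\Phi\sqrt{Mb/(2K)}.$$
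Assign to each $j\le k$ an index $q(j)\le Q$, using no index more than $M$ times. Define
$$y_j=\sum_{i\in B_{q(j)}}r_{ij}e_i,\qquad x(a)=\sum_ja_jy_j,\qquad\nu(a)=\max_q\Big(\sum_{q(j)=q}a_j^2\Big)^{1/2}.$$

The function $\mathbb E\|x(a)\|$ is invariant under sign changes of $a$. Consider a group $q$ attaining $\nu(a)$. The coordinates of $x(a)$ in $B_q$ are independent and symmetric, and by Khinchine's inequality their expected absolute values are at least $\nu(a)/2$. Jensen's inequality, used first to drop the other groups and then to average these absolute values, gives
$$\mathbb E\|x(a)\|\ge\tfrac12\Phi\sqrt{Mb/(2K)}\;\nu(a).\tag{10}$$

Let $\nu(a)=1$. Then $\|x(a)\|_\infty\le\sqrt M$. By (4), $\|x(a)\|$ differs by at most $C_0\Phi\sqrt M$ from
$$Z(a)=\sup_{f\in B_{X^*}}\langle f^\flat,x(a)\rangle.$$
This is a convex function of the $r_{ij}$ with Lipschitz constant at most $\sup|f^\flat|$. By Talagrand's inequality,
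$$\mathbb P(|Z(a)-\mathbb EZ(a)|>\Phi)\le C\exp\big(-ck_1/(C_0^2\log n)\big).$$

Take a union bound over a $1/n$-net of the unit sphere of $\nu$ with at most $(3n)^k$ points. Then pass to all $a$ using $\|x(a)\|\le2\sqrt{nM}\,\nu(a)$. We obtain a choice of the $r_{ij}$ for which
$$\big|\,\|x(a)\|-\mathbb E\|x(a)\|\,\big|\le(2C_0+2)\Phi\sqrt M\,\nu(a)\qquad(a\in\mathbb R^k).$$
By (10), the right side is $o(1)\,\mathbb E\|x(a)\|$, uniformly in $a$. Hence $y_1,\dots,y_k$ are 2-unconditional. ∎

## 3 Unbounded constants above the cube root

Let $\eta=\delta/7$ and $\Omega=\{1,\dots,2n\}$. In this section put
$$b=\lceil n^\eta\rceil,\qquad T=\lceil1/(3\eta)\rceil,\qquad G=\lceil\log^4n\rceil.$$
Let $t$ be the largest integer with $G^t\le b$, so that $t\sim\eta\log n/(4\log\log n)$. For $1\le l\le t$ and $0\le\mu\le T$ define
$$m_l=\lceil n^{1/3}\rceil G^{l-1},\qquad N_\mu=m_1b^{\mu+3},\qquad\Lambda=t^{1/(T+1)}.$$
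Note that $m_t\le m_1b$ and $T+1\le1/(2\eta)$.

A *history* of length $l$ is a sequence $(y_1,\dots,y_l)$ of sign vectors on $\Omega$ in which $y_p$ has exactly $m_p$ nonzero entries.

**Lemma 4** *One can attach a set $\Omega_\mu(\pi)\subset\Omega$ to each $0\le\mu\le T$ and each history $\pi$ of length $l-1$, $2\le l\le t$, so that the following hold for all $\mu$, $l$ and $W\subset\Omega$.*

*(a) If $\#W\ge N_\mu$, at most $n$ histories of length $l-1$ have $\#(\Omega_\mu(\pi)\cap W)<2m_l$.*

*(b) If $\#W\le N_\mu/(100t)$, at most $n$ histories of length $l-1$ have $\#(\Omega_\mu(\pi)\cap W)\ge m_l/t$.*

**Proof:** Put each point into each $\Omega_\mu(\pi)$ independently, with probability $16m_l/N_\mu$. Fix $\mu$, $l$ and a set $W$ as in (a) or (b). By Chernoff's inequality, each history is exceptional with probability at most $e^{-m_l/(2t)}$, independently of the others.

The number of histories of length $l-1$ is at most $(4n)^{2m_{l-1}}\le e^{m_l/(4t)}$. So the probability that $n$ of them are exceptional is at most $e^{-nm_l/(4t)}$. A union bound over $\mu$, $l$ and the $4^n$ sets $W$ completes the proof. ∎

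Call a history $(y_1,\dots,y_t)$ *$\mu$-special* if $y_l$ is supported in $\Omega_\mu(y_1,\dots,y_{l-1})$ for every $l\ge2$.

**Corollary 1** *Let $\#W\ge N_\mu$, and prescribe a sign at each point of $W$. There is a $\mu$-special history all of whose vectors are supported in $W$ and have the prescribed signs.*

**Proof:** Suppose that at least $2m_l$ points of $W$ are available for the support of $y_l$. This is true for $l=1$. There are then at least $\binom{2m_l}{m_l}>n$ choices of $y_l$. If $l<t$, Lemma 4(a) shows that one of them leaves at least $2m_{l+1}$ points available for $y_{l+1}$. ∎

Define a norm on $\mathbb R^{2n}$ by
$$\|x\|=\max\Big\{\|x\|_\infty,\ \max_{0\le\mu\le T}\ \max_{(y_l)\ \mu\text{-special}}\Lambda^\mu\Big|\sum_{l=1}^t\frac{\langle y_l,x\rangle}{m_l}\Big|\Big\}.$$
Then
$$\|x\|_\infty\le\|x\|\le t^2\|x\|_\infty.\tag{11}$$
Our space is Kashin's subspace $E$, equipped with this norm.

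**Proof of Theorem 3:** Put $k=m_1b^6$, which is at most $n^{1/3+\delta}$. Suppose that $u_1,\dots,u_k\in E$ are $D$-unconditional. We may assume $D\le\log n$. Let $u_j^*(p)$ be the $p$-th largest absolute value of a coordinate of $u_j$, and normalize so that
$$\max_{0\le\mu\le T+1}\Lambda^\mu u_j^*(b^\mu)=1.\tag{12}$$
In particular, $\|u_j\|_\infty\le1$.

*Step 1: many of the vectors have small Euclidean norm.* Put $A=\|\sum_j|u_j|\,\|_\infty$, where the absolute values are taken coordinatewise. By (11) and the usual estimate for a maximum of Rademacher sums,
$$A\le D\,\mathbb E\Big\|\sum_jr_ju_j\Big\|\le Dt^2\sqrt{2A\log(4n)}.$$
Hence $A\le P:=\log^8n$, and $\sum_j\|u_j\|_1\le2nP$. By Kashin's inequality, at least half of the vectors have Euclidean norm
$$|u_j|\le C\sqrt n\,P/k\le n^{1/6}b^{-5}.\tag{13}$$
Since $b^{T+1}\ge n^{1/3}$, these vectors satisfy $\Lambda^{T+1}u_j^*(b^{T+1})\le tb^{-5}<1$. Thus at least $k/(2T+2)$ of them attain the maximum in (12) at one and the same $\mu_0\le T$. Keep only those.

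*Step 2: reduction to almost disjoint supports.* Write $u_j=v_j+w_j$, where $v_j$ keeps the entries of absolute value at least $1/P$. Select each remaining $j$ independently with probability $1/b$, and let $\kappa=\lceil3/\eta\rceil$.

A given coordinate $i$ lies in at most $P^2$ supports of the $v_j$. It therefore lies in $\kappa$ selected supports with probability at most $(P^2/b)^\kappa\le n^{-2}$. Also,
$$\mathbb E\exp\Big(P\sum_{j\text{ selected}}|w_j(i)|\Big)\le\exp(2P^2/b)\le2,$$
so this sum exceeds $t^{-2}$ with probability at most $2\exp(-\log^6n)$.

We can consequently keep at least $m_1b^4$ indices so that every coordinate lies in at most $\kappa$ supports of the $v_j$, and $\sum_j|w_j(i)|\le t^{-2}$ for all $i$. By (11), every signed sum of these $w_j$ has norm at most 1.

*Step 3: a short signed sum of large norm.* Each $v_j$ has at least $b^{\mu_0}$ entries of size at least $\Lambda^{-\mu_0}$. So at least $m_1b^{\mu_0+4}/\kappa$ coordinates satisfy $\max_j|v_j(i)|\ge\Lambda^{-\mu_0}$.

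For every $i$, we have $|\sum_jr_jv_j(i)|\ge\max_j|v_j(i)|$ with probability at least $1/2$. Hence there are signs for which $x=\sum_j\sigma_jv_j$ satisfies $|x(i)|\ge\Lambda^{-\mu_0}$ on a set $W$ with
$$\#W\ge m_1b^{\mu_0+4}/(2\kappa)\ge N_{\mu_0}.$$

By Corollary 1, choose a $\mu_0$-special history in $W$ with the signs of $x$. Let $I$ consist of those $j$ for which the support of $v_j$ meets the support of a vector in this history. Then $\#I\le2\kappa m_1b$. On the supports of the history, $\sum_{j\in I}\sigma_jv_j$ agrees with $x$. Therefore
$$\Big\|\sum_{j\in I}\sigma_jv_j\Big\|\ge t.\tag{14}$$

*Step 4: other signs give a small norm.* For $0\le\mu\le T$ let
$$W_\mu=\{i:\ \max_{j\in I}|v_j(i)|>\Lambda^{-\mu-1}\}.$$
By (12),
$$\#W_\mu\le\#I\cdot b^{\mu+1}\le2\kappa N_\mu/b\le N_\mu/(100t).$$
Call a history $\pi$ of length $l-1$, $2\le l\le t$, *$\mu$-heavy* if $\#(\Omega_\mu(\pi)\cap W_\mu)\ge m_l/t$. By Lemma 4(b), there are at most $(T+1)tn$ heavy histories in all.

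To a heavy history $(y_1,\dots,y_{l-1})$ attach the vector $g=\sum_{p<l}y_p/m_p$. It has $|g|\le2/\sqrt{m_1}$ and $\|g\|_1\le t$. By (13) and Step 2,
$$\sum_{j\in I}\langle g,v_j\rangle^2\le\max_j|\langle g,v_j\rangle|\sum_j|\langle g,v_j\rangle|\le2b^{-5}\kappa t.$$
Hoeffding's inequality and a union bound now give signs $\sigma'_j$ such that $x'=\sum_{j\in I}\sigma_j'v_j$ satisfies $|\langle g,x'\rangle|\le1$ for all these $g$. In addition, $\|x'\|_\infty\le\kappa$, and $|x'(i)|\le\kappa\Lambda^{-\mu-1}$ outside $W_\mu$.

Consider any $\mu$-special history $(y_1,\dots,y_t)$. Let $p$ be the largest $l\ge2$ for which $(y_1,\dots,y_{l-1})$ is $\mu$-heavy, and let $p=1$ if there is none. We estimate $\sum_l\langle y_l,x'\rangle/m_l$ in three parts.

* The terms with $l<p$ add up to at most 1 in absolute value, by the choice of $x'$.
* The term $l=p$ is at most $\kappa$ in absolute value.
* For $l>p$, fewer than $m_l/t$ points of the support of $y_l$ lie in $W_\mu$. So each such term is at most $\kappa/t+\kappa\Lambda^{-\mu-1}$ in absolute value.

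Multiplying by $\Lambda^\mu\le t/\Lambda$, we conclude that
$$\|x'\|\le4\kappa t/\Lambda.\tag{15}$$

Finally, add back the $w_j$ in (14) and (15). Unconditionality gives $t-1\le D(4\kappa t/\Lambda+1)$. Therefore
$$D\ge\frac\Lambda{10\kappa}\ge\frac{t^{2\eta}}{10\kappa}\ge(\log n)^\eta.\qquad∎$$

**Remark 1** Give $E$ the norm $\|\cdot\|_\infty$ instead, and normalize by $\|u_j\|_\infty=1$. The computation in Step 1 then shows that every $D$-unconditional sequence has length at most $CD^2\sqrt n\log n$. This recovers the form of the Figiel–Johnson bound used in the introduction.

## 4 Logarithmic constants below the square root

Take vectors as in (1), and let $k=\lceil n^{1/2-\delta}\rceil$. Choose $y_1,\dots,y_k$ independently and uniformly from $e_1,\dots,e_{\lfloor n/2\rfloor}$. Put $\gamma=\log^{-2}n$. Let $\Gamma$ consist of 0 and those numbers $\pm(1+\gamma)^{-q}$, $q=0,1,\dots$, whose absolute value is at least $1/k$. Then $\#\Gamma\le C\log^3n$.

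**Lemma 5** *With probability $1-o(1)$ the following holds. For every nonempty $I\subset\{1,\dots,k\}$ and every $a\in\Gamma^I$, there are a norming functional $f\in B_{X^*}$ of $\sum_{j\in I}a_jy_j$ and a set $J$ disjoint from $I$ such that*
$$\#J\le(1-\delta)\#I,\qquad\sum_{j\notin I\cup J}|f(y_j)|\le\tfrac12.$$

**Proof:** Fix $I$ and $a$, with $\#I=p$. Choose $f$ depending only on the vector it norms. By (1), $\sum_if(e_i)^2\le4$.

Put $\tau_l=1/(2l\log n)$. The probability that $l$ indices $j\notin I$ have $|f(y_j)|>\tau_l$ is at most
$$\binom kl\Big(\frac4{\lfloor n/2\rfloor\tau_l^2}\Big)^l\le\Big(Cn^{-2\delta}\log^2n\cdot\frac lk\Big)^l.$$

We need this only for $(1-\delta)p<l\le k$, in which case $p<2l$. There are at most $(ek/p)^p(\#\Gamma)^p$ pairs $(I,a)$ with $\#I=p$, and
$$(ek/p)^p(l/k)^l\le e^{2l}n^{\delta l}.$$
Indeed, for $l\le p$ the left side is at most $e^pk^{\delta p}$, and $k\le\sqrt n$. For $l>p$, use $(ek/p)^p\le(ek/l)^l$.

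The total probability of these events is thus at most
$$\sum_{l\ge1}2l\,(Cn^{-\delta}\log^8n)^l=o(1).$$
Outside them, let $J$ index the $\lfloor(1-\delta)p\rfloor$ largest values $|f(y_j)|$, $j\notin I$, or all of them if there are fewer. The remaining values add up to at most $\sum_{l\le k}\tau_l\le1/2$. ∎

**Proof of Theorem 4:** Fix vectors satisfying Lemma 5, and let $x=\sum a_jy_j$ with $\max|a_j|=1$. For a singleton $I$ the set $J$ is empty. Applying this at a largest coefficient gives $\|x\|\ge1/2$.

Round each $a_j$ towards zero to $\tilde a_j\in\Gamma$, so that $|a_j-\tilde a_j|\le\gamma|\tilde a_j|+2/k$. Write
$$\tilde x=\sum_j\tilde a_jy_j,\qquad\tilde x_I=\sum_{j\in I}\tilde a_jy_j,\qquad\phi=\max_I\|\tilde x_I\|.$$
Since $\|y_j\|\le2$, convexity gives, for all signs,
$$\Big\|\sum_j\sigma_j(a_j-\tilde a_j)y_j\Big\|\le2\gamma\phi+4.\tag{16}$$

By Lemma 5, every nonempty $I$ has a set $J$ with $\#J\le(1-\delta)\#I$ and
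$$\|\tilde x_I\|\le\|\tilde x\|+\|\tilde x_J\|+\tfrac12.$$
Iterating, we reach the empty set in at most $L=\delta^{-1}\log n$ steps. Together with (16), this yields
$$\phi\le L(\|\tilde x\|+\tfrac12)\le L(\|x\|+2\gamma\phi+5).$$
For large $n$ we have $2\gamma L\le1/2$, so $\phi\le22L\|x\|$. One more use of (16) gives
$$\Big\|\sum_j\sigma_ja_jy_j\Big\|\le2\phi+2\gamma\phi+4\le CL\|x\|.\qquad∎$$

## References

[AM] N. Alon and V. D. Milman, Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces, Israel J. Math. 45 (1983), 265–280.

[AT] D. J. Altschuler and K. Tikhomirov, Pisier's dichotomy, arXiv:2612.36542.

[AmM] D. Amir and V. D. Milman, Unconditional and symmetric sets in $n$-dimensional normed spaces, Israel J. Math. 37 (1980), 3–20.

[DOSZ] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, Partial unconditionality, arXiv:math/0510609.

[EM] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inform. Theory 68 (2022).

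[FJ] T. Figiel and W. B. Johnson, Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant, Israel J. Math. 37 (1980), 92–112.

[Go] W. T. Gowers, Symmetric block bases of sequences with large average growth, Israel J. Math. 69 (1990), 129–151.

[Ka] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351.

[KM] B. Klartag and S. Moshe, A polynomial bound in Dvoretzky's theorem, arXiv:2610.03204.

[KN] B. Klartag and T. Novikov, A weak version of the $\varepsilon$-Dvoretzky conjecture for normed spaces, arXiv:2206.13273.

[MR] B. Maurey and H. P. Rosenthal, Normalized weakly null sequence with no unconditional subsequence, Studia Math. 61 (1977), 77–98.

[MS] V. D. Milman and G. Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, 1986.

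[RT] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA 2012.

[Sc] G. Schechtman, Two observations regarding embedding subsets of Euclidean spaces in normed spaces, Adv. Math. 200 (2006), 125–135.

[Ta1] M. Talagrand, An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities, Proc. Amer. Math. Soc. 104 (1988), 905–909.

[Ta2] M. Talagrand, Embedding of $\ell_k^\infty$ and a theorem of Alon and Milman, Geometric Aspects of Functional Analysis (Israel, 1992–1994), Birkhäuser, 1995.
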